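# Larger Step Sizes Find Flatter Minima up to the Edge of Stability, and No Further, in Shallow Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a larger step size always leads gradient descent (GD) to a flatter minimum, in a depth-2 linear network with one input and one output. We prove that it does, for any two step sizes below an explicit threshold of about $2/\text{sharpness}$. The same holds for non-increasing schedules ordered pointwise, but not for schedules with warm-up. The constant 2 is optimal. Immediately past the Edge of Stability, the final sharpness rises and falls as the step size grows, and the number of oscillations diverges as the initial loss tends to zero.

## 1. Introduction

It is widely believed that increasing the learning rate makes GD select a flatter minimum. The usual argument is that GD with step size $\eta$ cannot settle at a minimum sharper than $2/\eta$. This gives a ceiling that decreases with $\eta$. It does not order the minima reached by two runs, and it is uninformative when both runs end well below the ceiling.

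Beneventano & Woodworth (2025) identified a different mechanism for the loss

$$
L(\mathbf a,\mathbf b)=\tfrac12(\mathbf a^\top\mathbf b-\Phi)^2,\qquad \mathbf a,\mathbf b\in\mathbb R^d,\quad \Phi\ge0. \tag{1}
$$

Gradient flow (GF) conserves the imbalance between the layers, whereas a GD step multiplies it by $1-\eta^2\varepsilon(t)^2$, where $\varepsilon$ is the residual. Hence GD ends flatter than GF. They also assert that the effect grows with $\eta$, but their theorems do not compare two positive step sizes. Such a comparison cannot be made factor by factor, since a larger step can shrink all later residuals. We therefore ask: *from a fixed initialization, when is the final sharpness a monotone function of the step size?*

### Main Contributions

**1. Monotonicity below the edge.** The final sharpness is strictly decreasing on $0<\eta\le2/\Lambda$, for an explicit $\Lambda$ (Theorem 1). There is no smallness assumption on the initialization or on the loss. The comparison extends to non-increasing schedules, and it orders the imbalances at every iteration.

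**2. Oscillation above the edge.** For initializations close to any minimizer other than the flattest ones, monotonicity fails on every interval of step sizes just above $2/\text{sharpness}$ (Theorem 2). There are at least a constant times $\log(1/|\varepsilon(0)|)$ oscillations, and their height does not vanish as $\varepsilon(0)\to0$.

**Key Implications.**

(i) *Below the edge, later decay is flatter.* Postponing a learning rate drop never makes the solution sharper.

(ii) *Warm-up can reverse the order.* Raising a small first step can make the solution sharper.

(iii) *The stability ceiling does not explain the rule.* In this model the rule holds where the ceiling is inactive, and it fails as soon as the ceiling becomes active.

**Technical Overview.** We differentiate the trajectory with respect to one step size. In suitable coordinates, this derivative is propagated by matrices with nonnegative entries, even when GD overshoots. Above the edge, the limit depends periodically on $\log|\varepsilon(0)|/\log(\eta\lambda-1)$, where $\lambda$ is the sharpness of the nearby minimizer. We use complex analysis to show that this periodic function is never constant.

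## 2. Related Work

The closest results give bounds for a single run. Wang et al. (2022) bound the final imbalance for (1) by a quantity that decreases with $\eta$. Beneventano & Woodworth (2025) bound it in terms of $\eta^2\sum_t\varepsilon(t)^2$. Even et al. (2023) and Sanyal et al. (2026) study the analogous accumulated "gain" in diagonal networks. Kreisler et al. (2023) prove that, in scalar networks, the sharpness of the GF solution started from the current iterate decreases *in time*. We know of no earlier theorem that orders the limits of two runs throughout a non-infinitesimal range of step sizes.

Large steps produce catapults (Lewkowycz et al., 2020) and the Edge of Stability (Cohen et al., 2021). Damian et al. (2023), Zhu et al. (2023), Gan (2026a,b) and Hofmann (2026) analyze the resulting oscillations in time and the reduction of sharpness. Our Lemma 5 is a local convergence statement of this kind.

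Liang & Montúfar (2025) determine the convergence region of (1). They prove that the limit depends chaotically on the initialization near the boundary of that region, which near a minimizer lies at about $4/\text{sharpness}$. Theorem 2 instead concerns dependence on the step size, starting at $2/\text{sharpness}$.

We borrow three ideas. The function $R$ in Section 6 defines the boundary found by Liang & Montúfar, and its multiplicative update is a case of an identity of Moon (2026). Invariant cones are the standard tool of monotone dynamics (Hirsch & Smith, 2005). Lemma 6 is inspired by the theorem of Ushiki (1980) excluding saddle connections for entire automorphisms. Our map is not invertible, so it needs a different proof.

## 3. Preliminaries

GD with step sizes $\eta_t$ updates

$$
\mathbf a(t+1)=\mathbf a(t)-\eta_t\varepsilon(t)\mathbf b(t),\qquad \mathbf b(t+1)=\mathbf b(t)-\eta_t\varepsilon(t)\mathbf a(t).
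$$

**Residual and norm.** Here $\varepsilon=\mathbf a^\top\mathbf b-\Phi$. Let $\lambda=\|\mathbf a\|^2+\|\mathbf b\|^2$. At a global minimizer, $\lambda$ is the sharpness, that is, the top Hessian eigenvalue. The flattest minimizers have $\lambda=2\Phi$. A step of size $\eta$ acts on $(\varepsilon,\lambda)$ by

$$
f_\eta(\varepsilon,\lambda)=\Big(\varepsilon\big[1-\eta\lambda+\eta^2\varepsilon(\varepsilon+\Phi)\big],\ (1+\eta^2\varepsilon^2)\lambda-4\eta\varepsilon(\varepsilon+\Phi)\Big). \tag{2}
$$

For a constant step size, $\lambda_\infty(\eta)$ denotes the limit of $\lambda(t)$.

**The imbalance.** Let $p=\frac14\|\mathbf a+\mathbf b\|^2$ and $q=\frac14\|\mathbf a-\mathbf b\|^2$, so that $\mathbf a^\top\mathbf b=p-q$ and $\lambda=2(p+q)$. Then

$$
p(t+1)=(1-\eta_t\varepsilon(t))^2p(t),\qquad q(t+1)=(1+\eta_t\varepsilon(t))^2q(t). \tag{3}
$$

We measure imbalance by $Q=4\sqrt{pq}$. For $d=1$ this is $|a^2-b^2|$. In general, $Q$ and every $|\mathbf a_i^2-\mathbf b_i^2|$ are multiplied by the same factor $|1-\eta_t^2\varepsilon(t)^2|$. Since

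$$
\lambda^2=Q^2+4(\Phi+\varepsilon)^2,
$$

a more balanced minimizer is a flatter one. GF ends at sharpness $\lambda_{\rm GF}=\sqrt{Q(0)^2+4\Phi^2}$.

**The threshold.** Define

$$
\Lambda^2:=Q(0)^2+4(\Phi+|\varepsilon(0)|)^2=\lambda(0)^2+16\Phi\max\{0,-\varepsilon(0)\}.
$$

Thus $\Lambda$ is the largest value of $\lambda$ among points whose loss and imbalance do not exceed the initial ones. It equals $\lambda(0)$ if $\varepsilon(0)\ge0$ or $\Phi=0$. As the initialization approaches a minimizer, $\Lambda$ tends to the sharpness of that minimizer. A schedule is *admissible* if

$$
2/\Lambda\ge\eta_0\ge\eta_1\ge\cdots>0.
$$

## 4. Monotonicity in the Step Size

**Theorem 1.** *Fix an initialization with $Q(0)\ne0$ and $\varepsilon(0)\neq0$.*

*(a) Let $(\eta_t)$ and $(\tilde\eta_t)$ be admissible, with $\eta_t\le\tilde\eta_t$ for all $t$. Then the two runs satisfy*

$$
\tilde Q(T)\le Q(T)\qquad\text{for every }T.
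$$

*If $\sum_t\eta_t=\infty$, both runs converge to global minimizers and $\tilde\lambda(\infty)\le\lambda(\infty)$.*

*(b) The function $\eta\mapsto\lambda_\infty(\eta)$ is real-analytic and strictly decreasing on $(0,2/\Lambda]$. It tends to $\lambda_{\rm GF}$ as $\eta\to0$.*

The proof is in Appendices A–C. The comparison of GD with GF is the endpoint $\eta\to0$ of part (b).

Beneventano & Woodworth work in the range $\eta<\min\{1/(2|\varepsilon(0)|),\,2/\sqrt{\lambda(0)^2+4\Phi^2}\}$. Our range contains theirs when $\varepsilon(0)\ge-\Phi/4$, and always contains it up to a factor $\sqrt2$.

> **Takeaway 1:** *Among non-increasing schedules below $2/\Lambda$, larger is flatter.*

**Warm-Up.** The schedules must be non-increasing. Let the initialization tend, with $\varepsilon(0)\ne0$, to a minimizer of sharpness $\lambda^*>2\Phi$. Take $\eta_0=u/\lambda^*$ with $0<u<1$, and $\eta_t=1/\lambda^*$ afterwards. By (2), $\varepsilon(1)=(1-u+o(1))\varepsilon(0)$, and all later residual multipliers are uniformly $o(1)$. Hence

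$$
\log\frac{Q(0)}{Q(\infty)}=\frac{\varepsilon(0)^2}{(\lambda^*)^2}\big[u^2+(1-u)^2+o(1)\big].
$$

Raising $u$ from $1/4$ to $1/2$ lowers the bracket from $5/8$ to $1/2$, so the larger schedule ends sharper.

## 5. Beyond the Edge of Stability

**Theorem 2.** *Let $\theta^*$ be a global minimizer with sharpness $\lambda^*>2\Phi$. There is $\delta>0$ such that, for every nonempty open interval $I\subset(2/\lambda^*,\,2/\lambda^*+\delta)$, there are $\gamma>0$ and a neighborhood $U$ of $\theta^*$ with the following property.*

*From any initialization in $U$ with $\varepsilon(0)\ne0$, GD converges to a global minimizer for all $\eta\in I$. Moreover, there are step sizes $\eta^{(1)}<\dots<\eta^{(2N)}$ in $I$, with $N\ge\gamma\log(1/|\varepsilon(0)|)$, such that*

$$
\lambda_\infty(\eta^{(2i)})\ge\lambda_\infty(\eta^{(2j-1)})+\gamma\qquad\text{for all }1\le i,j\le N.
$$

The proof is in Appendix D. Since $\Lambda\to\lambda^*$ as the initialization tends to $\theta^*$, the constant 2 in Theorem 1 cannot be increased. The height $\gamma$ is independent of the initialization, but our proof gives no explicit lower bound on it.

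> **Takeaway 2:** *Near every minimizer other than the flattest ones, monotonicity ends at the Edge of Stability.*

## 6. Proof Sketch

At time $t$, rescale by the current step size $\eta=\eta_t$:

$$
e=\eta\varepsilon,\quad \phi=\eta\Phi,\quad m=e+\phi,\quad n=\tfrac{\eta\lambda}2,\quad k=\tfrac{\eta Q}2,\quad c=em,\quad \mu=1-2n+c.
$$

Then $n^2=k^2+m^2$. A prime denotes a value at time $t+1$, *still scaled by $\eta_t$*. We have

$$
e'=\mu e,\quad k'=|1-e^2|k,\quad m'=(1+e^2)m-2en,\quad n'=(1+e^2)n-2c. \tag{4}
$$

Besides $p$ and $q$, a third quantity evolves multiplicatively:

$$
R:=4-2n+\phi e=3+\mu-e^2,\qquad R'=(1+c)R. \tag{5}
$$

Fix an admissible schedule and a time $s$. Let $\partial=\eta_s\,\partial/\partial\eta_s$, with the other step sizes held fixed, and set

$$
v=-\partial\log(pq),\qquad w=e\,\partial\log(p/q).
$$

We want to show that $v\ge0$. Define

$$
B=\min\{|e_0|(\phi_0+|e_0|),\,1/6\},\qquad Z=2v-w,\qquad Y=Rv-(1+B)Z.
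$$

The quantities $Y/R$ and $Z/R$ come from differentiating linear combinations of $\log p$, $\log q$ and $\log R$. Finally, put

$$
D=B-c,\qquad \Pi=(1-e^2)(1+c),\qquad h=2(1-\mu)D,
$$

$$
g=h+\mu(\mu-3c-e^2)=2(1-\mu)B+\mu^2-\mu e^2-(2+\mu)c.
$$

**Lemma 1.** *At $t=s$,*

$$
v'=\frac{4e^2}{1-e^2},\qquad Y'=[\Pi-(2+\mu)D]\,v',\qquad Z'=(2+\mu)v'.
$$

*At every $t>s$,*

$$
\begin{pmatrix}Y'\\Z'\end{pmatrix}=\frac1{1-e^2}\begin{pmatrix}\Pi-h&D(\Pi-g)\\2(1-\mu)&g\end{pmatrix}\begin{pmatrix}Y\\Z\end{pmatrix}.
$$

**Lemma 2.** *For all $t\ge0$ we have $|e|<1$, $|\mu|<1$ and $(2+\mu)D\le\Pi$. For all $t\ge1$ we also have $D\ge0$, $h\le\Pi$ and $0\le g\le\Pi$.*

So the perturbation starts in the cone $\{Y,Z\ge0\}$, and each GD step keeps it there. Lowering the step size also preserves the cone. Since $Rv=Y+(1+B)Z$, we get $v\ge0$.

For Theorem 2, the residual first grows like $(\eta\lambda^*-1)^t|\varepsilon(0)|$. The limit depends on the phase at which it becomes large. A small change of $\eta$ runs through many phases when $\varepsilon(0)$ is small. It remains to exclude the possibility that all phases lead to the same minimizer, which is done in Lemma 6.

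## 7. Conclusion

For the loss (1), we have shown that:

1. **Below $2/\Lambda$,** the final sharpness is monotone in the step size, including for non-increasing schedules.
2. **Just above $2/\text{sharpness}$,** it oscillates arbitrarily often as the initial loss tends to zero.

**Future work:** The threshold is optimal in its constant and in the small-loss limit, but we do not claim that it is optimal for each initialization. For very small initializations it is about $1/(2\Phi)$, half the stability limit of the flattest minimizers. We leave that gap open, along with extensions to deeper networks and vector-valued inputs.

## Appendix A. Bounding One Step

Write

$$
r=|e|,\qquad x=-\phi e,\qquad y=r(\phi+r)=e^2+|x|,\qquad S=\sqrt{k^2+\phi^2}.
$$

Note that $c=e^2-x$. Call a state *good* if $k>0$ and $k^2+(\phi+r)^2\le1$. The condition $\eta_0\le2/\Lambda$ says that the initial state is good. A good state has

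$$
0<n\le1,\qquad S\le1,\qquad y\le r<1,\qquad |c|\le rn,\qquad |x|\le1/4.
$$

**Lemma 3.** *At a good state:*

1. $-(1-y)\le\mu\le1-n$;
2. $S'\le1-y$;
3. $|e'|\le1/2$;
4. $c'\le y(1-y)^2$ *and* $c'\le\max\{n'/4,\,1/27\}$.

*Proof.* **Item 1.** The upper bound follows from $c\le n$. If $x\le0$, then $n\le1$ gives $-\mu\le1-e^2+x=1-y$. If $x>0$, then $n^2=k^2+(\phi-r)^2\le1-4x$, so $n\le1-2x$. This gives

$$
-\mu\le1-e^2-3x=1-y-2x. \tag{6}
$$

**Item 2.** With $u=\phi+r$,

$$
S'^2\le(1-u^2)(1-r^2)+(u-r)^2=(1-ur)^2.
$$

**Item 3.** We have $n\ge r-\phi\ge2r-1$. Item 1 then gives $|\mu|\le2(1-r)$, so $|e'|\le2r(1-r)\le1/2$.

**Item 4.** Suppose first that $\mu\ge0$. Since $c\le rn$,

$$
c'=\mu\big[(1+e^2)c-2e^2n\big]\le\mu c(1-r)^2.
$$

From $\mu c\le y$ and $y\le r$ we get the first bound. From $\mu c\le(1-n)nr\le r/4$ we get $c'\le r(1-r)^2/4\le1/27$.

Now suppose that $\zeta:=-\mu>0$. By (4),

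$$
c'=\zeta^2e^2+\zeta x,\qquad n'=\zeta+x+(1-n)(1-e^2)\ge\zeta+x.
$$

If $x\le0$, then $c'\le\zeta^2e^2\le y(1-y)^2$. Also $c'\le\zeta e^2(\zeta+x)\le n'/4$, because $\zeta e^2\le(1-e^2)e^2\le1/4$.

If $x>0$, then (6) gives $e^2\le1-\zeta-3x$. Therefore

$$
c'\le\zeta^2(1-\zeta)+x\zeta(1-3\zeta)\le(\zeta+x)/4\le n'/4.
$$

Moreover, $\zeta\le\zeta_0:=1-y-2x$, and

$$
y(1-y)^2-\zeta_0^2e^2-\zeta_0x=x\big[x(1+y)+e^2(1-y+2\zeta_0)\big]\ge0.
$$

This gives the first bound in the remaining case. ∎

Passing from $\eta_t$ to $\eta_{t+1}$ multiplies $e,\phi,m,n,k$ by a factor in $(0,1]$. Hence, along an admissible run, every state is good and $|\varepsilon|$, $y$ and $S$ are non-increasing. For $t\ge1$,

$$
S_t\le1-y_0,\qquad e_t^2\le\min\{y_0,\tfrac14\},\qquad c_t\le y_{t-1}(1-y_{t-1})^2,\qquad c_t\le\max\{\tfrac{n_t}4,\tfrac1{27}\}. \tag{7}
$$

Also $|\mu|<1$. Indeed, item 1 gives this when $y>0$. When $y=0$ we have $t\ge1$ and $n=S\le1-y_0<1$. In particular $R>1$ and $\Pi>0$.

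## Appendix B. The Invariant Cone

Expanding with $2n=1-\mu+c$ gives the identity

$$
\Pi-g=2nR-2(1-\mu)(1+B). \tag{8}
$$

### B.1 Proof of Lemma 1

Let $j=\partial\log(p/q)$. Differentiating (3) gives

$$
v'=v+\frac{4e\,\partial e}{1-e^2},\qquad j'=j-\frac{4\,\partial e}{1-e^2}.
$$

Hence $w'=\mu(w+v-v')$, and

$$
Z'=(2+\mu)v'-\mu(3v-Z),\qquad Y'=(1+c)Rv'-(1+B)Z'. \tag{9}
$$

At $t=s$ we have $v=j=0$ and $\partial e=e$. The claim follows from (9) and $R=(2+\mu)+(1-e^2)$.

At $t>s$ we have $\partial e=\frac12(nj-mv)$. Therefore

$$
(1-e^2)v'=(3-2\mu-e^2)v-2nZ.
$$

Substituting into (9) and using $Rv=Y+(1+B)Z$,

$$
(1-e^2)Z'=2(1-\mu)Rv+\big[g-2(1-\mu)(1+B)\big]Z=2(1-\mu)Y+gZ.
$$

In $(1-e^2)Y'$, the coefficient of $Y$ is

$$
(1+c)(3-2\mu-e^2)-2(1-\mu)(1+B)=\Pi-h.
$$

The coefficient of $Z$ is

$$
(1+c)\big[(3-2\mu-e^2)(1+B)-2nR\big]-(1+B)g.
$$

By (8), the square bracket equals $(1-e^2)D+g$. So this coefficient is $D(\Pi-g)$. ∎

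### B.2 Proof of Lemma 2

The bounds on $|e|$ and $|\mu|$ were shown in Appendix A. Recall that $B=\min\{y_0,1/6\}$, and note that $1-e^2=1-c-x\ge\frac34-c$.

If $c<0$, then $-\phi<e<0$, so $r\le1/2$ and $0<m\le1-2r$. Consequently

$$
|c|=rm\le1/8\quad\text{and}\quad n\ge2|c|\qquad\text{whenever }c<0. \tag{10}
$$

**Step 1: $(2+\mu)D\le\Pi$ for $t\ge0$.** This is trivial if $D\le0$, so assume $D>0$. If $c\ge0$, then

$$
(2+\mu)D\le\tfrac12-3c\le\tfrac34-c\le\Pi.
$$

If $c<0$, then (10) gives $2+\mu\le3-5|c|$. Hence

$$
\Pi-(2+\mu)D\ge(\tfrac34+|c|)(1-|c|)-(3-5|c|)(\tfrac16+|c|)=4c^2-\tfrac{23}{12}|c|+\tfrac14>0.
$$

From now on $t\ge1$.

**Step 2: $D\ge0$.** By (7), $c\le y_0$ and $c\le4/27<1/6$.

**Step 3: $g\le\Pi$.** Using $1-\mu=2n-c$ and $e^2=S^2-n^2+2c$, we find

$$
nR-(1-\mu)(2-S)=(2-n-S)(nS-n^2+c).
$$

The first factor is nonnegative. So is the second, since $n^2-c=k^2+m\phi\le nS$ by Cauchy–Schwarz. By (7), $1+B\le2-S$, and (8) gives the claim.

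**Step 4: $g\ge0$.** Suppose $\mu\le0$. If $c\le0$, all four terms in the second formula for $g$ are nonnegative. If $c>0$, the first formula gives $g\ge h\ge0$.

Suppose $\mu>0$. By (7), one of three cases holds.

- *$B=y_0\le1/6$.* Put $\beta=B(2-B)$. Then $e^2\le B$. Also $c\le B(1-B)^2=B(1-\beta)$, since $y(1-y)^2$ increases on $[0,1/3]$. Thus
$$
g\ge\mu^2-B(4-\beta)\mu+2B\beta.
$$
The discriminant is $B^2[8B-\beta(8-\beta)]$. It is negative because $\beta\ge11B/6$ and $8-\beta\ge7$.

- *$B=1/6$ and $c\le1/27$.* Using $e^2\le1/4$, we get $g\ge\mu^2-\frac7{12}\mu+\frac29>0$.

- *$B=1/6$ and $c\le n/4$.* Since $2n=1-\mu+c$, we have $c\le(1-\mu)/7$. Using $e^2\le1/4$, we get $g\ge(96\mu^2-37\mu+4)/84>0$.

**Step 5: $h\le\Pi$.** If $\mu\ge0$, then $h\le(2+\mu)D\le\Pi$. If $\mu<0$ and $\mu\le3c+e^2$, then $h\le g\le\Pi$. Otherwise $3c+e^2<\mu<0$, so $c<0$. Then (10) and $e^2\le1/4$ give

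$$
h\le2\big(\tfrac{11}8-e^2\big)\big(\tfrac16+\tfrac18\big)\le\tfrac78(1-e^2)\le\Pi.\qquad∎
$$

## Appendix C. Proof of Theorem 1

### C.1 Comparison at Finite Times

Suppose $Y',Z'\ge0$. Then $v'\ge0$, because $R'>0$. Rescaling by $\kappa=\eta_{t+1}/\eta_t\le1$ leaves $v'$ unchanged. It replaces $w'$ by $\kappa w'$ and $R'$ by $4-2\kappa n'+\kappa^2\phi e'$. Thus

$$
Z_{t+1}=\kappa Z'+2(1-\kappa)v'\ge0,
$$

$$
Y_{t+1}=\kappa Y'+(1-\kappa)(2-2B-\kappa\phi e')v'\ge0.
$$

With Lemmas 1 and 2, induction gives $v_T\ge0$ for all $T>s$. In other words, $\partial Q(T)/\partial\eta_s\le0$ at every admissible schedule. Admissible schedules form a convex set. Integrating along the segment from $(\eta_t)$ to $(\tilde\eta_t)$ gives $\tilde Q(T)\le Q(T)$.

### C.2 Convergence

Assume $\sum_t\eta_t=\infty$. Suppose that $|\varepsilon(t)|$ decreases to some $\bar\varepsilon>0$. Then $\sum_t(1-|\mu_t|)<\infty$.

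If $\mu_t<0$, then $3n_t>1$, so $\eta_t>2/(3\Lambda)$. Lemma 3 then gives $1-|\mu_t|\ge(2\bar\varepsilon/(3\Lambda))^2$. So this happens only finitely often, and the residual eventually keeps its sign. By (3), one of $p,q$ is then non-decreasing. Therefore $1-\mu_t\ge n_t=\eta_t(p+q)$ is at least a constant times $\eta_t$, which is a contradiction.

Hence $\varepsilon(t)\to0$, and $\lambda(t)\to\lambda(\infty)=\sqrt{Q(\infty)^2+4\Phi^2}<\Lambda$.

This limit is positive. That is clear if $\Phi>0$. If $\Phi=0$, then (2) gives $\lambda(t+1)\le\lambda(t)-2\eta_t\varepsilon(t)^2$, so $\sum_te_t^2<\infty$ and $Q(\infty)>0$.

Now $\mu_t=1-\eta_t(\lambda(\infty)+o(1))$ and $\eta_0\lambda(\infty)<2$. So $|\mu_t|\le1-\gamma\eta_t$ for some $\gamma>0$ and all large $t$. Telescoping gives $\sum_t\eta_t|\varepsilon(t)|<\infty$, and the bounded iterates converge. This proves part (a).

### C.3 Strict Monotonicity

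**Lemma 4.** *Suppose that the $f_{\bar\eta}$-orbit of $\bar z$ converges to $z^\dagger=(0,\lambda^\dagger)$, with $0<\bar\eta\lambda^\dagger<2$. For complex $(z,\eta)$ near $(\bar z,\bar\eta)$, the orbits converge uniformly to $(0,\ell^+(z,\eta))$, and $\ell^+$ is holomorphic. Near $z^\dagger$, the set $\{\ell^+(\cdot,\bar\eta)=\lambda^\dagger\}$ is a holomorphic graph over $\varepsilon$.*

*Proof.* On a complex neighborhood of $(z^\dagger,\bar\eta)$, the map (2) contracts $|\varepsilon|$ by a fixed factor and moves $\lambda$ by $O(|\varepsilon|)$. Orbits starting in a smaller neighborhood therefore stay in the larger one and converge uniformly. Compose with finitely many steps to reach $\bar z$. The last claim follows from $\ell^+((0,\lambda),\eta)=\lambda$ and the implicit function theorem. ∎

So $\lambda_\infty$ is analytic and non-increasing on $(0,2/\Lambda]$. It is smaller than $\lambda_{\rm GF}$, because the first step reduces $Q$.

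For $\eta\le1/(2\Lambda)$ we have $n\le1/4$ and $\mu>0$. The residual keeps its sign, so $p+q\ge\gamma:=\min\{p(0),q(0)\}$ and $\mu\le1-\eta\gamma$. Hence $\sum_te_t^2\le\eta\varepsilon(0)^2/\gamma$, and $\lambda_\infty(\eta)\to\lambda_{\rm GF}$ as $\eta\to0$.

Thus $\lambda_\infty$ is not constant. A non-constant, non-increasing analytic function is strictly decreasing. This proves part (b). ∎

## Appendix D. Proof of Theorem 2

The step size is now constant and close to $2/\lambda^*$, so $K:=1-\phi^2$ is bounded away from zero. Let $\sigma=1-S$ and $\rho=\sqrt{\sigma^2+e^2}$.

### D.1 Convergence Near the Edge

**Lemma 5.** *There is $\rho_*>0$, uniform in $\eta$, with the following property. Every orbit starting with $\rho\le\rho_*$ and $e\ne0$ has $\mu_t<0$ for all $t$, and converges to a point $(0,\lambda_\infty)$ with $1<\eta\lambda_\infty<2$.*

*Proof.* We have $S'^2=S^2-(S^2-\phi^2)(2e^2-e^4)$ and $n^2=S^2+2\phi e+e^2$. Therefore

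$$
\sigma'=\sigma+Ke^2+O(\rho e^2),\qquad e'=-e\big(1-2\sigma+\phi e+O(\rho^2)\big).
$$

The function $H=2\sigma^2+K(e^2+\phi e^3)$ is comparable to $\rho^2$, and these expansions give $H'-H=O(\rho^2e^2)$.

While an orbit stays in a small ball $\rho\le\bar\rho$, each step increases $\sigma$ by at least $Ke^2/2$. Hence $\sum e_t^2=O(\bar\rho)$, and $H$ changes by $O(\bar\rho^3)$ in total, including any exit step. Fix a small $\bar\rho$ and take $\rho_*\ll\bar\rho$. Then the orbit never exits the ball, $\mu_t<0$, $0\ne e_t\to0$, and $\sigma_t$ increases to a limit $\sigma_\infty$.

If $\sigma_\infty<0$, then $\mu_t\to-1+2\sigma_\infty<-1$, which contradicts $0\neq e_t\to0$. If $\sigma_\infty=0$, then $\rho_t\to0$, so there are arbitrarily late times $s$ with $\rho_s=\sup_{t\ge s}\rho_t$. Taking $\bar\rho=\rho_s$ in the estimate above gives $H_s=O(\rho_s^3)$, again a contradiction. So $\sigma_\infty>0$. ∎

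Choose $\delta$ so small that Lemma 5 applies on a fixed neighborhood of $z^*=(0,\lambda^*)$, for all $\eta\in(2/\lambda^*,2/\lambda^*+\delta)$. The residuals eventually decay geometrically, so the parameters converge too.

### D.2 The Phase

Fix $\bar\eta\in I$ and let $\mu^*=1-\bar\eta\lambda^*<-1$. For complex $(z,\eta)$ near $(z^*,\bar\eta)$, the map $f_\eta$ is locally invertible. Its inverse contracts $|\varepsilon|$ by a fixed factor and moves $\lambda$ by $O(|\varepsilon|)$. So backward orbits converge geometrically to $(0,\ell^-(z,\eta))$, and

$$
\tau(z,\eta):=\lim_{t\to\infty}(1-\eta\ell^-)^t\varepsilon(-t)=\varepsilon\prod_{t\ge1}\frac{1-\eta\ell^-}{\mu_{-t}}
$$

converges uniformly. Both $\tau$ and $\ell^-$ are holomorphic, with $\tau=\varepsilon(1+O(\varepsilon))$ and $\ell^-=\lambda+O(\varepsilon)$. They therefore form a chart, whose inverse $\Psi_\eta$ satisfies

$$
f_\eta(\Psi_\eta(\tau,\ell))=\Psi_\eta\big((1-\eta\ell)\tau,\ell\big). \tag{11}
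$$

Equation (11) extends $\Psi_\eta$ holomorphically to all $\tau\in\mathbb C$. It is real for real arguments.

For real $\tau\neq0$, the point $\Psi_\eta(\tau,\ell)$ is an iterate of a point covered by Lemma 5. So its residual has the sign of $\tau$, and its orbit has a limiting sharpness $F(\tau,\ell,\eta)$. By Lemma 4, $F$ is continuous. By (11), it is invariant under $\tau\mapsto(1-\eta\ell)\tau$.

**Lemma 6.** *The function $\tau\mapsto F(\tau,\lambda^*,\bar\eta)$ is not constant on $\tau>0$.*

*Proof.* Let $W(\tau)=\Psi_{\bar\eta}(\tau,\lambda^*)$, an entire map into $\mathbb C^2$. Since $f_{\bar\eta}$ is cubic, (11) shows that the maximum modulus of $W$ satisfies $M(|\mu^*|u)\le C(1+M(u))^3$. So $W$ has finite order.

Suppose that $F(\cdot,\lambda^*,\bar\eta)\equiv\lambda^\dagger$ on $\tau>0$, and hence on $\tau<0$. Apply Lemma 4 to the compact set of points $W(\tau)$ with $\tau$ real and $1\le|\tau|\le|\mu^*|$. It shows that $W(\tau)\to z^\dagger=(0,\lambda^\dagger)$ as $\tau\to\pm\infty$. It also shows that, for large real $|\tau|$, the point $W(\tau)$ lies on one holomorphic graph $\Gamma$ through $z^\dagger$. By the identity theorem, $W$ maps a complex neighborhood of each such $\tau$ into $\Gamma$.

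We use the classical construction of analytic forms (Weyl, 1964, §§2–3). The germs of irreducible analytic curves in $\mathbb C^2$ are the points of a disconnected Riemann surface, whose charts are injective local parametrizations. The map $\iota$ sending a germ to its base point is holomorphic. The map $W$ lifts as $W=\iota\circ\widetilde W$, where $\widetilde W(\tau)$ is the germ traced by $W$ near $\tau$.

Let $\Sigma$ be the component containing $\widetilde W(\mathbb C)$. By the previous paragraphs, $\widetilde W(\tau)\to P^\dagger$ as $\tau\to\pm\infty$, where $P^\dagger\in\Sigma$ is the germ of $\Gamma$ at $z^\dagger$.

The surface $\Sigma$ is not compact, since $\varepsilon\circ\iota$ is a non-constant holomorphic function on it. It is not hyperbolic, since it receives a non-constant holomorphic map from $\mathbb C$. By uniformization, $\Sigma$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$.

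*Case $\Sigma=\mathbb C$.* The paths $\widetilde W([0,\infty])$ and $\widetilde W([-\infty,0])$ both join $\widetilde W(0)$ to $P^\dagger$. These endpoints are distinct, because $\bar\eta\lambda^\dagger<2<\bar\eta\lambda^*$. Away from the endpoints, $\varepsilon\circ\iota$ is positive on the first path and negative on the second. Their union therefore contains a Jordan curve on which the entire function $\varepsilon\circ\iota$ is real. By the maximum principle for its imaginary part, $\varepsilon\circ\iota$ is constant. This is a contradiction.

*Case $\Sigma=\mathbb C\setminus\{0\}$.* Write $\widetilde W=\exp\circ\,\psi$ with $\psi$ entire and non-constant. Then $\varepsilon\circ W=G\circ\psi$, where $G=\varepsilon\circ\iota\circ\exp$. The function $G$ is entire, periodic and non-constant, so its order is at least 1.

Pólya (1926) proved that if $G$ and $\psi$ are non-constant entire functions and $G\circ\psi$ has finite order, then $\psi$ is a polynomial or $G$ has order zero. So $\psi$ is a polynomial. But $\exp\psi(\tau)\to P^\dagger\ne0$ along the positive real axis, so $\psi$ has a finite limit there. Hence $\psi$ is constant, a contradiction. ∎

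### D.3 Counting Oscillations

The function $\widehat F(u,\ell,\eta)=F((\eta\ell-1)^u,\ell,\eta)$ is continuous and has period 2 in $u$. By Lemma 6, there are $u_1<u_2<u_1+2$ and $\gamma>0$ with

$$
\widehat F(u_2,\lambda^*,\bar\eta)-\widehat F(u_1,\lambda^*,\bar\eta)=3\gamma.
$$

Choose an interval $[\eta_-,\eta_+]\subset I$ around $\bar\eta$ and a neighborhood of $\lambda^*$, so small that the chart is defined there and each of these two values varies by less than $\gamma$.

For an initial state $z$ near $z^*$ with $\varepsilon(0)\ne0$, and for $\eta\in[\eta_-,\eta_+]$,

$$
\lambda_\infty(\eta)=\widehat F\big(u(\eta),\ell^-(z,\eta),\eta\big),\qquad u(\eta)=\frac{\log|\tau(z,\eta)|}{\log(\eta\ell^--1)}+\mathbf 1_{\{\varepsilon(0)<0\}}.
$$

The phase $u(\eta)$ is continuous. As $z\to z^*$,

$$
u(\eta)=-(1+o(1))\,\frac{\log(1/|\varepsilon(0)|)}{\log(\eta\lambda^*-1)}.
$$

So $u(\eta_+)-u(\eta_-)$ is at least a positive constant times $\log(1/|\varepsilon(0)|)$.

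Take the first step sizes at which $u(\eta)$ reaches the successive levels $u_1+2i<u_2+2i$ between $u(\eta_-)$ and $u(\eta_+)$. They form an increasing sequence. Every value of $\lambda_\infty$ at a level $u_2+2i$ exceeds every value at a level $u_1+2j$ by at least $\gamma$. Decreasing $\gamma$ if necessary gives the stated bound on $N$. This proves Theorem 2. ∎
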